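\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\title{NP-hardness of finding small general branch-and-bound trees\\ for 0/1 programs and multi-item lot-sizing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that it is NP-hard to distinguish infeasible 0/1 programs that have a general branch-and-bound tree of polynomial size from those for which every such tree has at least $2^{\Lambda^{\varepsilon}}$ leaves, where $\Lambda$ is the input length and $\varepsilon>0$ is a constant. The split disjunctions may have arbitrary integer coefficients. Consequently, unless $\mathrm{P}=\mathrm{NP}$, no algorithm finds a general branch-and-bound tree in time polynomial in the input length and the size of the smallest tree; that is, the Stabbing Planes proof system is not automatable. The same holds for uncapacitated multi-item lot-sizing with joint setups, even when an optimal solution is supplied with the instance.
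\end{abstract}

\section{Introduction}

\subsection{Branch-and-bound procedure}
The branch-and-bound procedure~\cite{LD} solves a mixed integer linear program (MILP) by growing a binary tree of linear programs. The root carries the linear relaxation. Each of the two children of a node adds one side of a split disjunction
$$\left(\pi^{\top}y \leq \eta\right) \vee \left(\pi^{\top}y \geq \eta+1\right),$$
where $y$ is the vector of integer variables and $\pi,\eta$ are integral. As in Dey and Shah~\cite{DS}, a tree is \emph{simple} if every $\pi$ is a unit vector, and \emph{general} if $\pi$ is unrestricted. A tree \emph{solves} a minimization problem if the linear program at each leaf is infeasible or has value at least the optimal value of the MILP. For an infeasible MILP, all leaves must be infeasible. The \emph{size} of a tree is its number of leaves. In proof complexity, general trees are called Stabbing Planes proofs~\cite{SP}.

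General trees can be exponentially smaller than simple ones~\cite{Jer,BCDJ}, and yet solvers branch mostly on single variables. Two things could stand in the way of general branching: a small tree may not exist, or it may exist and be hard to find.

\paragraph{Lower bounds on size of general trees.}
Dadush and Tiwari~\cite{DT} and Dey, Dubey and Molinaro~\cite{DDM} proved exponential lower bounds for polytopes with exponentially many facets. Dey and Shah~\cite{DS} proved one for the standard formulation of single-item lot-sizing, a problem that dynamic programming solves in polynomial time~\cite{WW}. For pure integer programs with polynomially many constraints, Fleming et al.~\cite{FGIPRTW} obtained lower bounds under a restriction on the coefficients of $\pi$, and Gl\"aser and Pfetsch~\cite{GP1} obtained unrestricted ones by interpolation.

\paragraph{Complexity of finding small trees.}
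For simple trees, Gl\"aser and Pfetsch~\cite{GP2} show that the smallest size is hard to compute and to approximate, and rules such as strong branching can be exponentially worse than optimal~\cite{DDMS,CB}. However, the argument of Beame and Pitassi~\cite{BP} finds a simple tree for an infeasible 0/1 program in quasi-polynomial time whenever one of polynomial size exists.

For general trees, it is NP-hard to select a best single disjunction~\cite{MR} and to compress a given tree optimally~\cite{MPX}. These results leave room for an algorithm that stays within a polynomial of the smallest tree. Del Pia~\cite{DP} bases on lattice problems the hardness of certain integer programs that have small trees after a hidden change of basis. In proof complexity, Atserias and M\"uller~\cite{AM} proved that finding resolution proofs within a polynomial of the shortest is NP-hard. The work closest to ours is by G\"o\"os, Koroth, Mertz and Pitassi~\cite{GKMP}, who proved the same for cutting plane proofs. Together with the simulation in~\cite{FGIPRTW}, their theorem covers trees with quasi-polynomially bounded coefficients. That simulation gives nothing for exponentially large coefficients, and to our knowledge NP-hardness for general trees was open.

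In this paper we prove it, with no restriction on the disjunctions.

\subsection{Clause systems and lot-sizing problem}
A \emph{literal} is a variable $\xi_j$ or its complement $\neg\xi_j=1-\xi_j$. We identify a \emph{clause} with the inequality stating that the sum of its literals is at least $1$. A \emph{clause system} asks for an integer point $\xi\in[0,1]^D$ that satisfies a given list of clauses. Our main result is the following.

\begin{theorem}\label{thm:1}
Let $r$ be sufficiently large, and let $\varphi$ be a 3-CNF formula with at most $r$ variables and at most $r$ clauses. In time polynomial in $r$ one can construct an infeasible clause system $F$, with $O(r^8)$ variables and $O(r^{14})$ clauses, such that:
\begin{enumerate}[label=(\alph*)]
\item If $\varphi$ is satisfiable, then $F$ is solved by a general branch-and-bound tree with at most $2r^{13}$ leaves. Every $\pi$ in this tree has entries in $\{0,\pm1\}$, at most $r+2$ of them nonzero.
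\item If $\varphi$ is unsatisfiable, then every general branch-and-bound tree that solves $F$ has at least $2^{r/20}$ leaves.
\end{enumerate}
\end{theorem}

The same gap appears in the lot-sizing formulation studied in~\cite{DS} when many items share the setups. With $n$ periods and $q$ items, and writing $[n]=\{1,\dots,n\}$, the formulation is
\begin{subequations}\label{eq:ls}
\begin{align}
\min\quad & \sum_{h=1}^{q}\sum_{i=1}^{n} p^h_i\,x^h_i+\sum_{i=1}^{n} f_i\,y_i\\
\text{s.t.}\quad & \sum_{k=1}^{i}x^h_k\geq d^h_{1,i} && \text{for all } h\in[q],\ i\in[n-1],\\
& \sum_{k=1}^{n}x^h_k= d^h_{1,n} && \text{for all } h\in[q],\\
& 0\leq x^h_i\leq d^h_{i,n}\,y_i && \text{for all } h\in[q],\ i\in[n],\\
& y\in[0,1]^n\cap\mathbb{Z}^n.
\end{align}
\end{subequations}
Here $x^h_i$ is the amount of item $h$ made in period $i$, at unit cost $p^h_i$. The variable $y_i$ indicates a setup of cost $f_i$, and $d^h_{i,j}$ is the total demand for item $h$ in periods $i,\dots,j$. The model of~\cite{DS} is the case $q=1$. In our result $q$ grows with the instance.

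\begin{theorem}\label{thm:2}
For $r$ and $\varphi$ as in Theorem~\ref{thm:1}, one can construct in time polynomial in $r$ an instance of \eqref{eq:ls} with polynomially bounded integer data, together with an optimal solution, such that the smallest general branch-and-bound tree solving it has $O(r^{14})$ leaves if $\varphi$ is satisfiable, and at least $2^{r/20}$ leaves otherwise.
\end{theorem}

\begin{corollary}\label{cor:1}
Consider either infeasible clause systems or instances of \eqref{eq:ls}. Let $\Lambda$ denote the input length and $s^*$ the smallest size of a general branch-and-bound tree that solves the instance. There is a constant $\varepsilon>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item Unless $\mathrm{P}=\mathrm{NP}$, no algorithm outputs a solving tree in time polynomial in $\Lambda+s^*$.
\item Unless the Exponential Time Hypothesis fails, no algorithm does so in time $O\big(2^{(\Lambda+s^*)^{\varepsilon}}\big)$.
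\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $s^*$ within a factor $2^{\Lambda^{\varepsilon}}$.
\end{enumerate}
\end{corollary}

In particular, unless $\mathrm{P}=\mathrm{NP}$, no branching rule that spends time polynomial in $\Lambda$ per node always produces trees of size polynomial in $\Lambda+s^*$. Under the Exponential Time Hypothesis, the quasi-polynomial algorithm for simple trees has no analogue for general trees.

\paragraph{Ideas used in the proof.}
The system $F$ is built in two steps. The first is a stripped-down version of the formula of~\cite{AM}; see also~\cite{dR}. The second is the block-wise lifting of~\cite{GKMP}. From~\cite{GKMP}, which builds on~\cite{GGKS}, we also take the idea of analyzing a linear inequality on product sets with one factor for each variable of the first formula. Fixing over-represented coordinates follows~\cite{GLMWZ}, the family in Claim~\ref{claim:family} is of the kind introduced in~\cite{AD}, and moving to the smaller subtree whenever possible is as in~\cite{PI}.

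The new step is to work on the tree itself, without translating it into cutting planes. We define a weak form of validity for inequalities that survives every later branching, and maintain it for all constraints along one path. At the leaf, we show that it also survives adding up the Farkas certificate one term at a time, which is a contradiction.

We prove Theorem~\ref{thm:1} in Section~\ref{sec:thm1}, and derive Theorem~\ref{thm:2} and Corollary~\ref{cor:1} in Section~\ref{sec:thm2}.

\section{Proof of Theorem~\ref{thm:1}}\label{sec:thm1}

By adding unused variables and repeating clauses, we may assume that $\varphi$ has exactly $r$ variables and $r$ clauses. Set $m=r^5$ and $w=\lfloor r/6\rfloor$.

\subsection{The construction and the upper bound}

We first define a CNF formula $G$ whose variables are partitioned into \emph{blocks}. The set of blocks is $\Gamma=\{0,\dots,r\}\times[r]$, and block $(t,i)$ is said to lie on \emph{level} $t$. It contains the following variables:
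\begin{itemize}
\item a \emph{label} $\lambda^{t,i}=(\lambda^{t,i}_1,\dots,\lambda^{t,i}_t)$, which is empty for $t=0$;
\item if $t<r$, \emph{pointers} $\sigma^{t,i}_{e,i'}$ for $e\in\{0,1\}$ and $i'\in[r]$;
\item if $t=r$, variables $\gamma^{r,i}_h$ for $h\in[r]$.
\end{itemize}
The clauses of $G$ are as follows, for all values of the indices. Each implication is a single clause.
\begin{enumerate}[label=(G\arabic*)]
\item $\bigvee_{i'\in[r]}\sigma^{t,i}_{e,i'}$.
\item $\sigma^{t,i}_{e,i'}\Rightarrow(\lambda^{t+1,i'}_{t+1}=e)$, and $\sigma^{t,i}_{e,i'}\wedge(\lambda^{t,i}_j=e')\Rightarrow(\lambda^{t+1,i'}_j=e')$ for $j\leq t$ and $e'\in\{0,1\}$.
\item $\bigvee_{h\in[r]}\gamma^{r,i}_h$.
\item $\gamma^{r,i}_h\Rightarrow(\lambda^{r,i}_j=e)$, whenever giving the $j$-th variable of $\varphi$ the value $e$ falsifies a literal of the $h$-th clause of $\varphi$.
\end{enumerate}
Thus following an $e$-pointer appends the bit $e$ to the label, and each label on level $r$ falsifies $\varphi$. Every clause of $G$ involves at most two blocks. We list the variables of $G$ as $z_1,\dots,z_L$, where $L\leq 6r^3$, and write $b(p)$ for the block of $z_p$.

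The system $F$ contains $m$ \emph{copies} of each block, and requires the selected copies to satisfy $G$. Its variables are selectors $u_{b,k}$ and copies $v_{p,k}$, for $b\in\Gamma$, $p\in[L]$ and $k\in[m]$. Its clauses are:
\begin{enumerate}[label=(F\arabic*)]
\item $\bigvee_{k\in[m]}u_{b,k}$ for each block $b$.
\item $\big(\bigvee_{b\in I}\neg u_{b,k_b}\big)\vee C'$ for each clause $C$ of $G$ and each $(k_b)_{b\in I}\in[m]^I$. Here $I$ is the set of blocks involved in $C$, and $C'$ is obtained from $C$ by replacing each $z_p$ with $v_{p,k_{b(p)}}$. We call this clause a \emph{lift} of $C$.
\end{enumerate}
The system has $D=(|\Gamma|+L)m=O(r^8)$ variables. Since $G$ has $O(r^4)$ clauses, $F$ has $O(r^4m^2)=O(r^{14})$ clauses.

\begin{claim}\label{claim:upper}
The system $F$ is infeasible, and part (a) of Theorem~\ref{thm:1} holds.
\end{claim}
\begin{proof}
Suppose that a 0/1 point satisfies $F$. Choosing for each block $b$ a copy $k$ with $u_{b,k}=1$ gives an assignment that satisfies $G$. By (G1), (G2) and induction on $t$, every word in $\{0,1\}^t$ is then the label of a block on level $t$. This is impossible for $t=r$, since $r<2^r$.

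Now let $\alpha\in\{0,1\}^r$ satisfy $\varphi$. To \emph{add} a clause at a node, we branch on whether the sum of its literals is at most $0$ or at least $1$, and continue in the second child. In the first child all of these literals equal $0$. We will check each time that this child is infeasible, so adding a clause costs one leaf.

For a copy $\kappa=((t,i),k)$, write $u_\kappa$ for its selector and $\lambda^\kappa,\sigma^\kappa,\gamma^\kappa$ for its other variables. Define
$$K_\kappa\;=\;\neg u_\kappa\vee\bigvee_{j\leq t}(\lambda^\kappa_j\neq\alpha_j).$$
We add these clauses level by level, for $t=r,r-1,\dots,0$.

Let $t=r$. If all literals of $K_\kappa$ are $0$, then $u_\kappa=1$ and $\lambda^\kappa=\alpha$. Since $\alpha$ satisfies each clause of $\varphi$, the lifts of (G4) force $\gamma^\kappa_h=0$ for all $h$. This violates a lift of (G3).

Let $t<r$ and $e=\alpha_{t+1}$. For each copy $\kappa$ on level $t$ we add the following clauses in order.
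\begin{enumerate}[label=(\roman*)]
\item $K_\kappa\vee\neg\sigma^\kappa_{e,i'}\vee\neg u_{\kappa'}$, for each copy $\kappa'=((t+1,i'),k')$. If all literals are $0$, the lifts of (G2) force $\lambda^{\kappa'}=(\alpha_1,\dots,\alpha_{t+1})$, which violates $K_{\kappa'}$.
\item $K_\kappa\vee\neg\sigma^\kappa_{e,i'}$, for each $i'$. If all literals are $0$, the clauses in (i) force every selector of block $(t+1,i')$ to be $0$, which violates (F1).
\item $K_\kappa$. If all literals are $0$, the clauses in (ii) force $\sigma^\kappa_{e,i'}=0$ for all $i'$, which violates a lift of (G1).
\end{enumerate}
On level $0$ we have $K_\kappa=\neg u_\kappa$, so the last node is infeasible by (F1). Every added clause has at most $r+2$ literals, and the number of leaves is $rm+r^2m(rm+r+1)+1\leq 2r^{13}$.
\end{proof}

\subsection{Locally valid inequalities}

For the rest of Section~\ref{sec:thm1}, assume that $\varphi$ is unsatisfiable. A \emph{partial assignment} gives 0/1 values to all variables of $G$ in some set of blocks, called its \emph{domain}.

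\begin{claim}\label{claim:family}
There is a family $\mathcal{H}$ of partial assignments, containing the empty one, such that:
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item The restriction of a member of $\mathcal{H}$ to a subset of its domain is in $\mathcal{H}$.
\item If the domain of $\rho\in\mathcal{H}$ is contained in a set $I$ of at most $3w$ blocks, then $\rho$ has an extension in $\mathcal{H}$ with domain $I$.
\item Each $\rho\in\mathcal{H}$ satisfies every clause of $G$ whose blocks all lie in the domain of $\rho$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $\mathcal{H}$ consist of the partial assignments with the following properties.
\begin{itemize}
\item For each assigned block $(t,i)$ with $t<r$ and each $e$, exactly one pointer $\sigma^{t,i}_{e,i'}$ equals $1$. Call $(t+1,i')$ the \emph{$e$-successor} of $(t,i)$. Different pairs of an assigned block and a bit $e$ have different successors.
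\item If the $e$-successor of an assigned block is also assigned, then its label is the label of that block followed by $e$.
\item In each assigned block on level $r$, exactly one $\gamma_h$ equals $1$, and the label falsifies the $h$-th clause of $\varphi$.
\end{itemize}
Properties (H1) and (H3) are immediate. For (H2), it suffices to add one block $(t,i)$ to a domain of at most $3w-1$ blocks. If $(t,i)$ is a successor of an assigned block, give it the unique label that this requires. Otherwise give it any label. If $t=r$, choose a clause falsified by the label, which exists because $\varphi$ is unsatisfiable. If $t<r$, choose as successors two distinct blocks on level $t+1$ that are neither assigned nor successors of assigned blocks. Each previously assigned block excludes at most two candidates, and $r-2(3w-1)\geq2$, so this is possible.
\end{proof}

We work with the 0/1 points that select exactly one copy of each block. Such a point is a pair $(a,v)$. The \emph{address} $a\in[m]^\Gamma$ lists the selected copies, and $v=(v_1,\dots,v_L)$ with $v_p=(v_{p,1},\dots,v_{p,m})\in\{0,1\}^m$. The point determines an assignment $z(a,v)$ to the variables of $G$ by $z_p(a,v)=v_{p,a_{b(p)}}$.

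A \emph{box} is a set of points of the form $R=A\times V_1\times\dots\times V_L$, with $A\subseteq[m]^\Gamma$ and $V_p\subseteq\{0,1\}^m$. A \emph{sub-box} is obtained by shrinking the factors. We write the factors of $R'$ as $A'$ and $V'_p$, and denote the box of all points by $\Omega$.

Let $g$ be an affine function on $\mathbb{R}^D$. The inequality $g\leq0$ is \emph{locally valid} on $R$ if for every $a\in A$ there is a set $I$ of at most $w$ blocks such that
$$g(a,v)\leq0\quad\text{for all } v\in V_1\times\dots\times V_L \text{ with } z(a,v)|_I\in\mathcal{H}.$$
Local validity passes to sub-boxes and to nonnegative multiples of $g$. An inequality that holds at every point of $R$ is locally valid on $R$.

All constraints of $F$ are locally valid on $\Omega$. Indeed, the bounds and (F1) hold at every point of $\Omega$. If $(a,v)$ violates a lift of a clause $C$, then $z(a,v)$ falsifies $C$, so by (H3) we may take $I$ to be the set of blocks of $C$.

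To measure sets of addresses, let $A_{I,c}=\{a\in A: a|_I=c\}$ for $I\subseteq\Gamma$ and $c\in[m]^I$, and define
\begin{equation}\label{eq:mu}
\mu(A)=\max_{I,c}\ \frac{|A_{I,c}|\,(m/2)^{|I|}}{m^{|\Gamma|}}.
\end{equation}
The function $\mu$ is monotone, and $\mu(A\cup A')\leq\mu(A)+\mu(A')$. The term for $(I,c)$ is at most $2^{-|I|}$. Hence $\mu([m]^\Gamma)=1$, and
\begin{equation}\label{eq:small}
\text{if $\mu(A)\geq2^{-w}$, then every maximizer $(I,c)$ in \eqref{eq:mu} has $|I|\leq w$.}
\end{equation}
A nonempty box $R$ is \emph{regular} if there are a maximizer $(I,c)$ in \eqref{eq:mu} and a member $\rho\in\mathcal{H}$ with domain $I$ such that $a|_I=c$ and $z(a,v)|_I=\rho$ for all $(a,v)\in R$. The box $\Omega$ is regular, with $I=\emptyset$.

Finally, set $\Delta=w\log_2(24m)$. For large $r$ we have
\begin{equation}\label{eq:m}
4L\Delta\leq4r^4\log_2(24r^5)<m.
\end{equation}

The next claim says that two locally valid inequalities cannot contradict each other on a large part of a regular box.

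\begin{claim}\label{claim:two}
Let $R$ be a regular box with $\mu(A)\geq2^{-w}$. Let $R'$ be a sub-box with $\mu(A\setminus A')\leq\mu(A)/2$ and $|V'_p|\geq2^{m-\Delta}$ for all $p$. If $g\leq0$ and $g'\leq0$ are locally valid on $R'$, then some point of $R'$ satisfies both.
\end{claim}
\begin{proof}
Let $I,c,\rho$ be as in the definition of regularity. By \eqref{eq:small}, $|I|\leq w$. Since $A=A_{I,c}$, comparing the terms for $(I,c)$ in $\mu(A\setminus A')$ and in $\mu(A)$ gives $|A'|\geq|A|/2$. Since $(I,c)$ is a maximizer,
$$|\{a\in A: a_b=k\}|\leq 2|A|/m\quad\text{for all } b\notin I \text{ and } k\in[m].$$

Call a pair $(p,k)$ \emph{frozen} if $v_{p,k}$ is constant on $V'_p$. As $|V'_p|\geq2^{m-\Delta}$, each $p$ is in at most $\Delta$ frozen pairs. By \eqref{eq:m}, the number of $a\in A$ such that $(p,a_{b(p)})$ is frozen for some $p$ with $b(p)\notin I$ is at most $L\Delta\cdot2|A|/m<|A|/2$. Fix an address $a\in A'$ that is not of this kind.

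Let $J$ and $J'$ be the sets of blocks that local validity of $g\leq0$ and $g'\leq0$ provides for $a$. By (H2), $\rho$ extends to some $\rho'\in\mathcal{H}$ with domain $I\cup J\cup J'$. We can choose $v_p\in V'_p$, separately for each $p$, so that $z(a,v)$ extends $\rho'$. Indeed, any choice works when $b(p)\in I$, and for every other $p$ both values of $v_{p,a_{b(p)}}$ are available. By (H1), $z(a,v)|_J$ and $z(a,v)|_{J'}$ are in $\mathcal{H}$. Hence $(a,v)$ satisfies both inequalities.
\end{proof}

Next we show that an arbitrary inequality either fails throughout a large regular box, or becomes locally valid after small deletions. The magnitude of its coefficients plays no role.

\begin{claim}\label{claim:dich}
Let $R$ be a box, $g$ an affine function, $\delta\geq2^{-w}$ and $N>0$. Then $R$ has a sub-box $R'$ of one of the following two types.
\begin{enumerate}[label=\textup{(\Alph*)}]
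\item $R'$ is regular, $g>0$ on $R'$, $\mu(A')\geq\delta$, and $|V'_p|\geq N$ for all $p$.
\item $g\leq0$ is locally valid on $R'$, $\mu(A\setminus A')\leq\delta$, and $|V_p\setminus V'_p|\leq3mN$ for all $p$.
\end{enumerate}
\end{claim}
\begin{proof}
Since $g$ is affine, we can write $g(a,v)=g_0(a)+\sum_{p=1}^L g_p(v_p)$. For $S\subseteq V_p$, let $\theta_p(S)$ be the largest number $\theta$ such that at least $N$ elements of $S$ have $g_p\geq\theta$. If $|S|<N$, put $\theta_p(S)=-\infty$. In either case, fewer than $N$ elements of $S$ have $g_p>\theta_p(S)$.

Let $V_p^{k,e}=\{v_p\in V_p: v_{p,k}=e\}$ for $k\in[m]$ and $e\in\{0,1\}$. For each of the $2m+1$ sets $S=V_p$ and $S=V_p^{k,e}$, mark the elements of $S$ with $g_p>\theta_p(S)$. Let $U_p$ be the set of unmarked elements of $V_p$. Then $|V_p\setminus U_p|\leq3mN$.

For an address $a$ and a partial assignment $\rho$, define
$$S_p(a,\rho)=\begin{cases}V_p^{\,a_{b(p)},\,\rho_p}&\text{if $b(p)$ is in the domain of $\rho$,}\\ V_p&\text{otherwise,}\end{cases}
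\qquad\quad \Theta(a,\rho)=\sum_{p=1}^L\theta_p\big(S_p(a,\rho)\big).$$
Suppose that $v\in U_1\times\dots\times U_L$ and that $z(a,v)$ extends $\rho$. Then each $v_p$ is an unmarked element of $S_p(a,\rho)$, and so
\begin{equation}\label{eq:val}
g(a,v)\leq g_0(a)+\Theta(a,\rho).
\end{equation}
Call $a\in A$ \emph{safe} if there is a set $I$ of at most $w$ blocks such that $g_0(a)+\Theta(a,\rho)\leq0$ for every $\rho\in\mathcal{H}$ with domain $I$. Let $E$ be the set of addresses in $A$ that are not safe. There are two cases.

\emph{Case 1: $\mu(E)\leq\delta$.} Take $A'=A\setminus E$ and $V'_p=U_p$. By \eqref{eq:val}, this sub-box is of type (B).

\emph{Case 2: $\mu(E)>\delta$.} Let $(I,c)$ be a maximizer for $\mu(E)$, and take $A'=E_{I,c}$. By monotonicity, $\mu(A')=\mu(E)$ and $(I,c)$ is also a maximizer for $\mu(A')$. By \eqref{eq:small}, $|I|\leq w$. For $\rho$ with domain $I$, the sets $S_p(a,\rho)$ and the number $\Theta(a,\rho)$ are the same for all $a\in A'$, because $a|_I=c$. Among the members of $\mathcal{H}$ with domain $I$, which exist by (H2), choose $\rho$ to maximize this number, and write $S_p$ for the corresponding sets. No address in $A'$ is safe, so
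$$g_0(a)+\sum_{p=1}^L\theta_p(S_p)>0\quad\text{for all } a\in A'.$$
In particular, every $\theta_p(S_p)$ is finite. Take $V'_p=\{v_p\in S_p: g_p(v_p)\geq\theta_p(S_p)\}$. Then $|V'_p|\geq N$, and every point of $R'$ satisfies $g>0$ and $z(a,v)|_I=\rho$. Thus $R'$ is of type (A).
\end{proof}

\subsection{The lower bound}

\begin{claim}\label{claim:lower}
If a general branch-and-bound tree with $s$ leaves solves $F$, then $4Ds^3>2^w$.
\end{claim}
\begin{proof}
Suppose that $4Ds^3\leq2^w$. Consider a node whose subtree has $\tau$ leaves. Call it \emph{reachable} if there are an integer $\ell\geq0$ with $2^\ell\tau\leq s$ and a regular box $R$ such that all constraints of the linear program at the node are locally valid on $R$, and
\begin{equation}\label{eq:inv}
\mu(A)\geq\delta:=\frac{\tau}{4^{\ell}s},\qquad\quad |V_p|\geq N:=\frac{2^m\,\tau}{(12m)^{\ell}s}\quad\text{for all } p.
\end{equation}
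The root is reachable, with $\ell=0$ and $R=\Omega$. Fix a reachable node $\mathcal{N}$ with the smallest $\tau$, together with its $\ell$, $R$, $\delta$ and $N$. We will repeatedly shrink a \emph{current box}, starting from $R$.

\medskip
\emph{Step 1: from $\mathcal{N}$ to a leaf.} Walk from $\mathcal{N}$ down to a leaf, always entering a child whose subtree has at least as many leaves as that of its sibling. Let $\mathcal{N}_1,\mathcal{N}_2,\dots$ be the siblings that are passed over, in order, and let $\tau_h$ be the number of leaves in the subtree of $\mathcal{N}_h$. Then $\tau_h\leq\tau/2$ and $\sum_h\tau_h\leq\tau$. (If $\mathcal{N}$ is a leaf, the walk has no moves.)

We keep all constraints of the node where we stand locally valid on the current box. At the $h$-th move, write the new branching constraint of the child being entered as $g\leq0$. Apply Claim~\ref{claim:dich} to the current box and $g$, with parameters
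$$\delta_h=\frac{\delta\,\tau_h}{4\tau}=\frac{\tau_h}{4^{\ell+1}s},\qquad\quad N_h=\frac{N\tau_h}{12m\,\tau}=\frac{2^m\,\tau_h}{(12m)^{\ell+1}s}.$$
This is allowed because $2^{\ell+1}\tau_h\leq s$, and hence $\delta_h\geq s^{-3}\geq2^{-w}$.

Suppose that the resulting sub-box is of type (A). Its points are integral and violate $g\leq0$, so they all satisfy the other side of the split disjunction. The remaining constraints of $\mathcal{N}_h$ are those of its parent, and they stay locally valid on a sub-box. So $\mathcal{N}_h$ is reachable, with $\ell+1$ in place of $\ell$. This contradicts the minimality of $\tau$. Therefore the sub-box is of type (B), and we make it the current box.

When the walk ends, all constraints of the leaf are locally valid on the current box. The set of addresses deleted so far has $\mu$-value at most $\sum_h\delta_h\leq\delta/4$. Each $V_p$ has lost at most $\sum_h3mN_h\leq N/4$ elements.

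\medskip
\emph{Step 2: adding up the certificate at the leaf.} The linear program at the leaf is infeasible. By Helly's theorem and Farkas' lemma, there are nonnegative multiples $g^1\leq0,\dots,g^{D+1}\leq0$ of its constraints such that $g^1+\dots+g^{D+1}$ is the constant function $1$. All of them are locally valid on the current box. Let $\bar g^{\,h}=g^1+\dots+g^h$, and set
$$\delta'=\frac{\delta}{4D},\qquad\quad N'=\frac{N}{12mD}.$$
From $2^\ell\leq s$ and $4Ds^3\leq2^w$ we get $\ell+1\leq w$ and $sD\leq2^w$. Hence
\begin{equation}\label{eq:par}
\delta'\geq\frac{1}{4Ds^3}\geq2^{-w},\qquad\quad N'\geq\frac{2^m}{(12m)^{\ell+1}sD}\geq\frac{2^m}{(24m)^{w}}=2^{m-\Delta}.
\end{equation}

We now make $\bar g^{\,h}\leq0$ locally valid for $h=2,\dots,D+1$ in turn. Assume that $\bar g^{\,h-1}\leq0$ is locally valid on the current box, as it is for $h=2$. Apply Claim~\ref{claim:dich} to the current box and $\bar g^{\,h}$, with parameters $\delta'$ and $N'$.

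Suppose that the resulting sub-box is of type (A). It is regular, and both $\bar g^{\,h-1}\leq0$ and $g^h\leq0$ are locally valid on it. By \eqref{eq:par}, Claim~\ref{claim:two} applies with this sub-box in the roles of both $R$ and $R'$. So one of its points satisfies both inequalities, and hence also $\bar g^{\,h}\leq0$. This contradicts the definition of type (A). Therefore the sub-box is of type (B), and we make it the current box.

These $D$ applications delete a set of addresses of $\mu$-value at most $D\delta'=\delta/4$, and at most $3mDN'=N/4$ elements of each $V_p$.

\medskip
\emph{Step 3: the contradiction.} Let $R'$ be the final box. It is a sub-box of the regular box $R$, and $\mu(A)\geq\delta\geq2^{-w}$. Combining the deletions in the two steps with \eqref{eq:inv} and \eqref{eq:par} gives
$$\mu(A\setminus A')\leq\delta/2\leq\mu(A)/2,\qquad\quad |V'_p|\geq N/2\geq N'\geq2^{m-\Delta}\quad\text{for all } p.$$
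The inequality $\bar g^{\,D+1}\leq0$ is locally valid on $R'$, so by Claim~\ref{claim:two} some point satisfies it. But this inequality reads $1\leq0$.
\end{proof}

Since $w=\lfloor r/6\rfloor$ and $D=O(r^8)$, Claim~\ref{claim:lower} gives $s>(2^w/(4D))^{1/3}\geq2^{r/20}$ for large $r$. This proves part (b) and finishes the proof of Theorem~\ref{thm:1}.

\paragraph{Remark on cutting planes.}
Part (b) extends to branch-and-cut trees for $F$ that use rational split cuts, by the standard simulation of cuts by branching (see~\cite{BCDJ}). Write a cut as $\pi^\top\xi\leq\beta$ with $\pi$ integral, and branch on $(\pi^\top\xi\leq\lfloor\beta\rfloor)\vee(\pi^\top\xi\geq\lfloor\beta\rfloor+1)$. In the second child, branching on the split that certifies the cut gives two infeasible leaves. So a branch-and-cut tree with $s$ leaves and $s'$ cuts must have $s+2s'\geq2^{r/20}$ when $\varphi$ is unsatisfiable.

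\section{Proof of Theorem~\ref{thm:2} and Corollary~\ref{cor:1}}\label{sec:thm2}

Let $F$ be an infeasible clause system with variables $\xi_1,\dots,\xi_D$ and $M$ clauses. We build an instance of \eqref{eq:ls} with $n=2D+1$ periods and $q=M+D$ items.

The first $2D$ periods are identified with the literals. Each item $h$ has a set $T_h$ of periods. There is one item for each clause, with $T_h$ the set of its literals, and one item for each variable, with $T_h=\{\xi_j,\neg\xi_j\}$. Every item has one unit of demand in period $n$ and no other demand. The costs are
$$f_i=\begin{cases}1&\text{if } i<n,\\ D+1&\text{if } i=n,\end{cases}\qquad\quad
p^h_i=\begin{cases}0&\text{if } i\in T_h\cup\{n\},\\ D+1&\text{otherwise.}\end{cases}$$
The constraints on $x$ reduce to $\sum_i x^h_i=1$ and $0\leq x^h_i\leq y_i$.

\begin{claim}\label{claim:ls}
Producing everything in period $n$ is optimal and costs $D+1$. If $s$ and $s'$ are the smallest sizes of general branch-and-bound trees that solve $F$ and this instance respectively, then $s\leq s'\leq s+q+2$.
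\end{claim}
\begin{proof}
A feasible solution of cost less than $D+1$ has $y_n=0$, at most $D$ setups, and a setup in every $T_h$. It therefore selects exactly one literal of each variable and at least one literal of each clause. This is impossible because $F$ is infeasible, which proves the first statement.

For the upper bound on $s'$, make $q+2$ successive branchings that split off
$$y_n\geq1,\qquad\quad \sum_{i\in T_h}y_i\leq0\ \text{ for } h=1,\dots,q,\qquad\quad \sum_{i<n}y_i\geq D+1.$$
Each node split off is infeasible or has value at least $D+1$. At the remaining node, $\sum_{i\in T_h}y_i\geq1$ for all $h$ and $\sum_{i<n}y_i\leq D$. These inequalities force $y_{\neg\xi_j}=1-y_{\xi_j}$ for all $j$, so $(y_{\xi_1},\dots,y_{\xi_D})$ satisfies the linear relaxation of $F$. Attaching a smallest tree for $F$ at this node gives $s'\leq s+q+2$.

For the lower bound, take a tree that solves the lot-sizing instance, and substitute $y_{\xi_j}=\xi_j$, $y_{\neg\xi_j}=1-\xi_j$ and $y_n=0$ in all its disjunctions. They become split disjunctions in $\xi$, possibly with $\pi=0$. Suppose that a point $\xi$ of the linear relaxation of $F$ satisfies the branching constraints of some leaf, and let $y$ be its image. Then $\sum_{k\in T_h}y_k\geq1$ for every $h$. Put $x^h_i=y_i/\sum_{k\in T_h}y_k$ for $i\in T_h$, and $x^h_i=0$ otherwise. The point $(x,y)$ is feasible for the linear program at the corresponding leaf of the original tree, and its cost is $D<D+1$. This is a contradiction. So the new tree solves $F$, and $s\leq s'$.
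\end{proof}

Theorem~\ref{thm:2} follows by applying Claim~\ref{claim:ls} to the system of Theorem~\ref{thm:1}, for which $q=O(r^{14})$.

\begin{proof}[Proof of Corollary~\ref{cor:1}]
In both constructions there is a constant $c$ such that, for large $r$, we have $\Lambda\leq r^c$ always and $\Lambda+s^*\leq r^c$ when $\varphi$ is satisfiable. When $\varphi$ is unsatisfiable, $s^*\geq2^{r/20}$. Set $\varepsilon=1/(2c)$.

Suppose that an algorithm outputs a solving tree within $B(\Lambda+s^*)$ steps, where $B$ is a nondecreasing bound as in (i) or (ii). Run it for $B(r^c)$ steps on the instance built from $\varphi$. If $\varphi$ is satisfiable, it halts. If $\varphi$ is unsatisfiable, it does not, because $B(r^c)<2^{r/20}$ for large $r$ and no solving tree can be written down in that time. This decides 3-SAT in polynomial time in case (i), and in time $2^{O(\sqrt r)}$ in case (ii). By the sparsification lemma~\cite{IPZ}, the latter contradicts the Exponential Time Hypothesis.

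For (iii), the factor $2^{\Lambda^\varepsilon}$ is at most $2^{\sqrt r}$, and $r^c\,2^{2\sqrt r}<2^{r/20}$ for large $r$. An estimate of $s^*$ within this factor therefore decides whether $\varphi$ is satisfiable.
\end{proof}

\end{document}
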